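# THE NUMBER OF JUMPS IN PARAMETRIC SEMI-DEFINITE QUADRATIC PROGRAMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When the matrix of a convex quadratic program is singular, the parametric method of Grigoriadis and Ritter may meet a zero pivot at which the optimal solution has to jump. This paper determines how often that can happen. Suppose there are $m\ge1$ constraints besides the non-negativity restrictions, $k\ge1$ variables enter the objective linearly, and the objective is strictly concave in the others, whose number is unrestricted. Then the largest possible number of jumps is exactly

$$\binom{\lceil m/2\rceil+k-1}{k-1}+\binom{\lfloor m/2\rfloor+k-1}{k-1}-1 .$$

For a fixed number $n$ of variables and a matrix of nullity $k\ge 1$, the maximum has order $m^{\min\{k-1,\lceil n/2\rceil\}}$. Its leading coefficient is found when $n$ is at least a constant times $k^2$. An exact bound is also given for jumps of the multipliers. The upper bounds require no non-degeneracy assumption.

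## 1. INTRODUCTION

The Parametric Quadratic Program (PQP) studied here is:

Maximize

$$Q_\theta(x)=(c+\theta d)'x-\tfrac12x'Cx \tag{1.1.1}$$

subject to

$$Ax\le b+\theta f, \tag{1.1.2}$$

$$x\ge0, \tag{1.1.3}$$

where $A$ is an $(m,n)$-matrix, $C$ is symmetric positive semi-definite of nullity $k$, and $\theta$ is real. Only the rows of (1.1.2) are counted as constraints. The problem is said to have *$k$ linear variables* if the null space of $C$ is spanned by $k$ coordinate vectors.

Grigoriadis and Ritter [10] solve the problem for $\theta=0$ by following the optimal solution downward from a value of $\theta$ at which $x=0$ is optimal. Their method extends that of [15] from definite to semi-definite matrices; see [4] for a later method of the same kind. The extension needs one new operation. If releasing a constraint gives a zero pivot, a "Search Procedure" moves $x$ along a segment of optimal solutions while $\theta$ stays fixed. A definite problem never requires such a jump, whereas a linear program requires one whenever a constraint is released. We ask how the number of jumps depends on the nullity.

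Jumps are defined precisely in section 2. Let $J(m,n,k)$ be their largest number over all PQP with the given $m,n,k$, and put

$$U(m,k)=\binom{\lceil m/2\rceil+k-1}{k-1}+\binom{\lfloor m/2\rfloor+k-1}{k-1}-1 . \tag{1.2}$$

For $m,k\ge1$ we prove the following.

**A)** Over all problems with $m$ constraints and $k$ linear variables, $n$ being unrestricted, the largest number of jumps is exactly $U(m,k)$. It is attained with $n$ polynomial in $k$ and $\log m$ (Theorem 1).

**B)** For fixed $n\ge k$, $J(m,n,k)=\Theta(m^{\min\{k-1,\lceil n/2\rceil\}})$ (Theorem 2).

**C)** For fixed $k\ge2$ and fixed $n\ge\kappa k^2$, where $\kappa$ is an absolute constant, $J(m,n,k)\sim 2^{2-k}m^{k-1}/(k-1)!$ (Theorem 3).

**D)** Over all problems with $m$ constraints and at most $\nu\ge1$ non-zero columns in $A$, the largest number of jumps of the multipliers is exactly $U(\nu,m)$ (Theorem 4). These jumps correspond to the "Constraint Replacement Procedure" of [10].

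The lower bounds in A), B) and C) occur in non-degenerate runs of the method from its own starting rule.

Earlier work counts all breakpoints of the solution. Their number can be exponential for linear programs [13], and also for quadratic programs with continuous solution paths [8, 11]. The closest result to ours concerns $C=0$, $f=0$. There the jumps correspond to edges of a planar shadow of the feasible set, and Amenta and Ziegler [1] obtained the order $m^{\lfloor n/2\rfloor}$ for fixed $n$. Points where the optimal value of a quadratic program is not differentiable are studied in [3, 6, 9]. We know of no earlier sharp count in terms of the nullity.

The number $U(m,k)+1$ comes from McMullen's Upper Bound Theorem [12]. Sharpness of such a bound along a path is not automatic: for monotone edge paths it fails in general [14]. Our examples use the cyclic polytopes of Gale [7] and the deformed product idea of [1]. They also use digit extraction by piecewise linear functions [2] and the simulation of logical gates by linear inequalities [5].

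Section 2 gives the definitions, section 3 describes the constructions, and section 4 comments on computation. All proofs are in the final section.

## 2. THE PROBLEM

It is convenient to admit a *general form*, in which (1.1.2)–(1.1.3) are replaced by

$$a_i'x\le b_i+\theta f_i,\qquad i=1,\dots,N, \tag{2.1}$$

with rows $a_i$ spanning $\mathbb R^n$. A feasible $x$ is optimal if and only if

$$Cx+\sum_i w_ia_i=c+\theta d \tag{2.2}$$

for some $w\ge0$ which vanishes on the inactive rows. For given $\theta$, the vector $Cx$ and the set of multiplier vectors $w$ are the same for all optimal $x$. Let $K$ be the null space of $C$, and let $T$ be the interval of those $\theta$ for which an optimal solution exists.

An interior point $\theta$ of $T$ is a **jump** if $d'x$ is not constant on the set of optimal solutions. It is a **dual jump** if $f'w$ is not constant on the set of multiplier vectors.

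A *run* is an application of the method of [10] to (1.1) with its starting rule:

$$d_j=\begin{cases}-1&c_j\ge0\\0&c_j<0,\end{cases}\qquad f_i=\begin{cases}1&b_i\le0\\0&b_i>0.\end{cases} \tag{2.3}$$

A *basis* is a set $S$ of rows such that (2.2), with these rows active and $w_i=0$ off $S$, has a unique solution. Its *basic variables* are the multipliers on $S$ and the slacks off $S$. The problem is *non-degenerate* if no basis has two basic variables vanishing at the same $\theta$. No ties then arise in the ratio tests.

We use the following properties of a non-degenerate run [10, sections 3 and 6]. It makes one step at each breakpoint, and stops only at $\theta=0$ or at the lower end of $T$. At the breakpoint, a search changes only $x$, a constraint replacement changes only $w$, and an ordinary pivot changes neither. A final call which merely reports that there is no solution is not counted. By Lemma 1, the searches take place exactly at the positive jumps.

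Our examples are built in general form, and two notions serve to convert them into runs. A value $\theta$ is **regular** if some optimal pair $(x,w)$ satisfies:

(R1) Exactly $k-1$ rows not orthogonal to $K$ are active, and their multipliers are positive.

(R2) No non-zero vector in $K$ is orthogonal to these rows and to $d$.

(R3) The inequalities whose rows are orthogonal to $K$ have a strictly feasible point.

A problem is **admissible** if:

(A1) It has an optimal solution for every $\theta$ and every $(c,b)$ in some neighborhood of the given data.

(A2) Some basis of $n$ independent rows, the *anchor*, has all its basic variables positive for all large $\theta$.

One may *pad* a problem with an inequality $0'x\le1$, or with a new variable $\xi\ge0$ whose objective is $-\xi$ or $-\xi-\frac12\xi^2$. Padding preserves admissibility and regular values.

## 3. THE CONSTRUCTIONS

### Steering

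The first construction uses the non-linear variables to move the right hand sides seen by the linear ones.

Let $g_1,\dots,g_M,c_0,d_0\in\mathbb R^k$. A set $S$ of $k-1$ indices is *critical*, with *value* $\theta_S$, if $d_0$ and the $g_i$, $i\in S$, form a basis of $\mathbb R^k$ and

$$c_0+\theta_Sd_0=\sum_{i\in S}w_ig_i,\qquad w_i>0. \tag{3.1}$$

A vector $\beta\in\mathbb R^M$ *exposes* an index set $S$ if some $y$ has $g_i'y=\beta_i$ on $S$ and $g_i'y<\beta_i$ off $S$. When the $g_i$, $i\in S$, are independent, this property survives small changes of $\beta$.

A *scheme* with $r$ steps computes from $\theta$ the numbers

$$z_j=\max\{\ell_{j0},\dots,\ell_{jm_j}\},\qquad j=1,\dots,r,$$

where $m_j\ge1$ and each $\ell_{ji}$ is affine in $\theta,z_1,\dots,z_{j-1}$. Its *excess* is $e=\sum_j(m_j-1)$. Its *output* is an affine function $\beta$ of $\theta$ and $z$.

Assume that:

(S1) The $g_i$ positively span $\mathbb R^k$, and $d_0$ is a strictly positive combination of $k$ independent vectors $g_i$, $i\in B$.

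(S2) There are $q$ critical sets with distinct values, and a scheme whose output at $\theta_S$ exposes $S$ for each of them.

*Step 1.* Choose $\bar\theta$ with $\bar\theta-1$ larger than all $q$ values. Prefix the step $z_1=\max\{-\theta,-\bar\theta\}$, with $\ell_{10}=-\theta$, and replace $\theta$ by $-z_1$ everywhere else. Append the step $\chi=\max\{0,1-\bar\theta-z_1\}$. Then $\chi=0$ at every $\theta_S$, while for $\theta\ge\bar\theta$ the scheme computes a constant vector $z^*$ with $\chi=1$. Add $\chi$ times a suitable vector to $\beta$, so that $\beta(z^*)$ is $0$ on $B$ and $1$ elsewhere. It then exposes $B$.

*Step 2.* For $j=2,3,\dots$ in turn, perturb the constant terms so that the $j$th maximum at the resulting $z^*$ is attained by one term only. Number that term $\ell_{j1}$. Then subtract $\eta(\theta-\bar\theta)$ from $\ell_{j0}$ for each $j\ge2$, where $\eta>0$. Make these changes small enough to preserve all $q+1$ exposures. Now only the terms $\ell_{j0}$ contain $\theta$, each with a negative coefficient.

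*Step 3.* For small $\delta,\varepsilon>0$ put

$$\Phi_\theta(z)=\tfrac12\sum_j\delta^j(z_j-\ell_{j0})^2,\qquad Z=\{z: z_j\ge\ell_{ji}\ \text{for all } j \text{ and all } i\ge1\},$$

and form the problem

$$\max\{\varepsilon(c_0+\theta d_0)'y-\Phi_\theta(z)\ :\ g_i'y\le\beta_i(z),\ i=1,\dots,M;\ z\in Z\}. \tag{3.2}$$

Lemma 4 shows that every $\theta_S$ is regular for (3.2).

### The vectors

We need many critical sets, each of which can be read off from its value. Let $k\ge2$, $h=k-1$ and $M\ge k+1$. Put $E=M^{4k^2}$ and $R=8E^3$. For $i=1,\dots,M$ define

$$\tau_i=\begin{cases}-1/(hM^h)&i\le h\\1&i>h,\end{cases}\qquad \varphi_0(i)=\begin{cases}0&i\le h\\2i-2h-3&i>h,\end{cases}$$

$$\varphi_l(i)=(-1)^ii^{\,h-2+l}\quad(1\le l\le k),\qquad \sigma_i=\sum_{l=0}^kR^{-l}\varphi_l(i),$$

and

$$g_i=\big((-1)^i,\ (-1)^ii,\ \dots,\ (-1)^ii^{\,h-2},\ \tau_i,\ \sigma_i\big)'. \tag{3.3}$$

For $h=1$ only the last two coordinates are present. Let $c_0$ and $d_0$ be the $(k-1)$st and $k$th unit vectors. The properties of (3.3) are given in Lemma 5.

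### Products

The second construction uses very few variables. Let $p$ be even and $t_j=4j$ for $j=1,\dots,p$. Start from the problem in two scalar variables

$$\max\{y+\theta z\ :\ y\le\tfrac12t_j^2-t_jz,\ j=1,\dots,p;\ \ 0\le z\le t_p+4\}. \tag{3.4}$$

A problem with objective $Q_\theta(x)$ and $f=0$ is extended as follows. First make an increasing affine change of $\theta$, so that the regular values found so far lie in $(-1,1)$ and (A2) holds for all $\theta\ge1$. Keep the old inequalities. Then take a large $\Lambda$, introduce new scalar variables, and use one of the following cases.

| Case | New objective | New inequalities, $j=1,\dots,p$ |
|---|---|---|
| I | $Q_\theta(x)+y+\Lambda(2\theta z-\frac12z^2)$ | $y+t_jd'x\le\Lambda(\frac12t_j^2-t_jz)$ |
| II | $Q_0(x)+y+\Lambda\theta z$ | $y-(-1)^jd'x\le\Lambda(\frac12t_j^2-t_jz)$ |
| III | $Q_\theta(x)+y$ | $y+t_jd'x\le\Lambda(\frac12t_j^2-t_j\theta)$ |

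In Cases I and II we also impose $0\le z\le t_p+4$. The pair $(n,k)$ grows by $(2,1)$, $(2,2)$ and $(1,1)$ respectively. Case III makes $f\ne0$ and is used only last. Each extension multiplies the number of known regular values by at least $p-1$ (Lemma 6).

## 4. COMPUTATIONAL ASPECTS

For a problem with $100$ constraints and one, two or three linear variables, a non-degenerate run makes at most $1$, $101$ or $2651$ searches respectively, however many other variables there are. Each figure is attained.

In post-optimality studies the possible jumps can be listed without tracing the path. The proof of Theorem 1 shows that, at a jump, the projection of $c+\theta d$ on $K$ lies in a span of projected rows which does not contain the projection of $d$. This span can be enlarged to one of $k-1$ independent projected rows with the same property, and these rows determine $\theta$. Thus there is a list of at most $\binom{m+n}{k-1}$ candidates, independent of $b$ and $f$.

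The examples use coefficients of widely different magnitudes and say nothing about typical data. We do not determine the exact value of $J(m,n,k)$ for general $n$, or its leading coefficient when $n<\kappa k^2$.

## 5. THEORETICAL JUSTIFICATION OF THE BOUNDS

We use the Upper Bound Theorem [12] in its polar form. A $D$-dimensional polytope with at most $M$ facets has at most

$$\binom{M-\lceil D/2\rceil}{\lfloor D/2\rfloor}+\binom{M-\lfloor D/2\rfloor-1}{\lceil D/2\rceil-1} \tag{5.1}$$

vertices and, for fixed $D$, $O(M^{\lfloor D/2\rfloor})$ faces. For $D=m+1$ and $M=m+k$, the number (5.1) equals $U(m,k)+1$.

### Lemma 1

*In a non-degenerate run, the searches occur exactly at the positive jumps, and the constraint replacements exactly at the positive dual jumps.*

**Proof:** A search moves $x$ a positive distance in a direction $s\in K$. This direction is orthogonal to all rows of the basis except the released row $a_\mu$. By (2.2), the basic solution satisfies $(c+\theta d)'s=w_\mu(\theta)\,a_\mu's$ identically in $\theta$. Since $w_\mu$ is not constant, $d's\ne0$.

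A replacement moves $w$ a positive distance in a direction $s$ with $\sum s_ia_i=0$. This direction is supported on the basis and the entering row $\rho$, with $s_\rho=1$. The slack of row $\rho$ equals $s'(b+\theta f)$ and is not constant, so $f's\ne0$. In both cases the run continues, so the value is interior to $T$.

Conversely, let $(x,w)$ and $(x^*,w^*)$ be optimal pairs for $\theta$ and $\theta^*$. Subtracting the two equations (2.2) and using complementarity gives

$$(\theta-\theta^*)\,[\,d'(x-x^*)-f'(w-w^*)\,]\ \ge\ (x-x^*)'C(x-x^*)\ \ge\ 0. \tag{5.2}$$

Let $(x_+,w_+)$ and $(x_-,w_-)$ be the limits of the basic solutions as $\theta$ tends to $\theta^*$ from above and from below. Taking $w^*=w_\pm$ in (5.2) yields $d'x_-\le d'x^*\le d'x_+$ for every optimal $x^*$. At a jump, therefore, $x_+\ne x_-$, and a search has occurred. Taking $x^*=x_\pm$ shows in the same way that $w_+\ne w_-$ at a dual jump. ∎

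### Lemma 2

*Let $g_1,\dots,g_{m+k}$ span $\mathbb R^k$. Let $I$ be the set of $\theta$ for which $c_0+\theta d_0=\sum w_ig_i$ has a solution $w\ge0$. At most $U(m,k)$ interior points of $I$ admit such a $w$ together with a vector $s$ satisfying*

$$d_0's\ne0,\qquad g_i's=0\ \text{ whenever } w_i>0 .$$

**Proof:** At such a point $(c_0+\theta d_0)'s=0$. If $c_0$ and $d_0$ are dependent, this forces $c_0=-\theta d_0$ with $d_0\neq0$, so there is at most one point.

Let them be independent, and suppose there is at least one point. Consider the polytope

$$P=\Big\{w\ge0:\ \sum w_i=1,\ \ \sum w_ig_i\in\operatorname{span}(c_0,d_0)\Big\}.$$

It is cut out by $m+k$ inequalities in an affine space of dimension $m+1$. By (5.1) it has at most $U(m,k)+1$ vertices. This holds even if $P$ has lower dimension: relaxing to $w_i\ge-\epsilon$ gives full-dimensional polytopes which converge to $P$, and hence eventually have at least as many vertices.

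For a vertex $v$ write $\sum v_ig_i=\tau(v)c_0+\sigma(v)d_0$. Given $\theta,w,s$ as in the statement, $w$ is a positive combination of vertices whose supports lie in that of $w$. One of them has $\tau(v)>0$, and

$$0=\sum v_ig_i's=(\sigma(v)-\theta\tau(v))\,d_0's .$$

Hence $\theta=\sigma(v)/\tau(v)$.

It remains to discard one vertex. A vertex with $\tau\le0$ contributes nothing. If all vertices have $\tau>0$, every point of $I$ is a weighted mean of their ratios $\sigma/\tau$, so the smallest ratio is not interior to $I$. ∎

### Lemma 3

*Suppose an admissible problem has $n$ variables, $N$ inequalities, nullity $k$ and $q$ regular values. Then there is a solvable quadratic program with $n$ variables, $N-n$ constraints and nullity $k$, whose run is non-degenerate and makes at least $q$ searches. If $n-k$ rows of the anchor are orthogonal to $K$, this program has $k$ linear variables.*

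**Proof:** Let $S$ be the set of rows in (R1). Choose $0\ne s\in K$ orthogonal to them. Then $x+\lambda s$ is optimal for small $|\lambda|$, and $d's\ne0$ by (R2). Since $T=\mathbb R$, every regular value is a jump.

Next we show that regular values survive small changes of $(c,b)$. Write $x=y+z$ with $y\in K$ and $z\perp K$. By (R2), the projection of (2.2) on $K$ is a non-singular linear system for $(\theta,w_S)$. Its solution changes little, and $w_S$ stays positive. The part $z$ maximizes the strictly concave function

$$\Big(c+\theta d-\sum_{i\in S}w_ia_i\Big)'z-\tfrac12z'Cz$$

on $K^\perp$, subject to the inequalities in (R3). By strict feasibility this maximizer depends continuously on the data. The rows in $S$ are independent on $K$, so a small change of $y$ keeps them active. All other rows not orthogonal to $K$ stay inactive. This gives a regular value near the old one.

Each basic variable of the anchor either has positive slope in $\theta$ or is a positive constant. The slopes do not depend on $(c,b)$, so (A2) also survives.

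For any basis, the basic variables depend on $(c+\theta d,\,b+\theta f)$ through a linear map onto $\mathbb R^N$. The pairs $(c,b)$ for which two given basic variables vanish at a common $\theta$ therefore lie in a proper subspace. Hence an arbitrarily small change of $(c,b)$ makes the problem non-degenerate.

Now take the $n$ slacks of the anchor as variables. Up to a term depending only on $\theta$, this gives a problem (1.1) with $N-n$ constraints. Slacks, multipliers and the linear function $d'$ on $K$ are preserved, and so are the jumps. The basic variables of the anchor become the components of $-(c+\theta d)$ and $b+\theta f$.

Translate $\theta$ so that the $q$ jumps are positive and every non-constant one of these components is negative at $\theta=0$. Scale variables and rows so that their positive slopes equal $1$. Then (2.3) holds, and Lemma 1 applies.

Under the last hypothesis, $n-k$ of the new coordinates vanish on $K$. Thus $K$ is spanned by the remaining coordinate vectors. ∎

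### Lemma 4

*Assume (S1) and (S2), for a scheme with $r$ steps and excess $e$. If first $\delta$ and then $\varepsilon$ are chosen small enough, (3.2) is admissible and the $q$ values $\theta_S$ are regular. Here the nullity is $k$, $n=k+r+2$ and $N-n=M-k+e$, and $n-k$ rows of the anchor are orthogonal to $K$.*

**Proof:** The substitution $\xi_j=z_j-\ell_{j0}$ is triangular with unit diagonal. Thus $\Phi_\theta$ is strictly convex and $K$ is the space of $y$. The set $Z$ has $r+2+e$ inequalities, which gives the counts.

*Admissibility.* As anchor take the rows $B$ and the rows $z_j\ge\ell_{j1}$. They are independent and determine a point $(y^*,z^*)$ at which all other inequalities are strict. In particular, the feasible set has a strictly feasible point, and it does not depend on $\theta$. By (S1) it has no non-zero recession direction in $K$. This proves (A1) and (R3).

The multipliers on $B$ have slopes equal to $\varepsilon$ times the positive coefficients of $d_0$ in (S1). Let $\dot\mu_j$ be the slope of the multiplier of $z_j\ge\ell_{j1}$. Differentiating (2.2) with respect to $\theta$ gives

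$$\sum_j\dot\mu_j\nabla(z_j-\ell_{j1})=\sum_j\delta^j\eta_j\nabla(z_j-\ell_{j0})+O(\varepsilon),$$

where $\eta_1=1$ and $\eta_j=\eta$ for $j\ge2$. Both systems of gradients are triangular with unit diagonal. Back substitution from the last index yields

$$\dot\mu_j=\delta^j\eta_j+O(\delta^{j+1})+O(\varepsilon)>0 .$$

This proves (A2).

*The limit $\delta\to0$.* Fix $\theta$. In the coordinates $\xi$, the set $Z$ has the form $\xi_j\ge\psi_j(\xi_1,\dots,\xi_{j-1})$ with continuous $\psi_j$. The scheme follows the rule $\xi_j=\max\{0,\psi_j\}$. We claim that the minimizer $\xi^\delta$ of $\Phi_\theta$ on $Z$ tends to the vector computed by the scheme.

Suppose this is known for the first $j-1$ components. Keep those components of $\xi^\delta$ and complete them by the rule of the scheme. This gives a feasible point which stays bounded as $\delta\to0$. Comparison of objective values shows that

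$$(\xi_j^\delta)^2\le\max\{0,\psi_j(\xi^\delta_1,\dots,\xi^\delta_{j-1})\}^2+O(\delta).$$

Together with $\xi_j^\delta\ge\psi_j$, this proves the claim for the $j$th component.

*Regularity.* Fix $\delta$ so small that, for each of the $q$ sets $S$, the value of $\beta$ at the minimizer of $\Phi_{\theta_S}$ exposes $S$. With $w$ from (3.1), let $z^\varepsilon$ maximize

$$\varepsilon\sum_{i\in S}w_i\beta_i(z)-\Phi_{\theta_S}(z)$$

on $Z$. As $\varepsilon\to0$ it tends to that minimizer. For small $\varepsilon$, therefore, $\beta(z^\varepsilon)$ exposes $S$, at some point $y$. Then $(y,z^\varepsilon)$ satisfies (2.2) with multipliers $\varepsilon w_i$ on $S$. Exposure gives (R1), and the definition of a critical set gives (R2). ∎

### Lemma 5

*The vectors (3.3) satisfy (S1) and have $U(M-k,k)$ critical sets with distinct values, all of absolute value at most $2E$. From a binary approximation of $\theta_S$ with error at most $R^{-k-1}$, the coefficients of $\pi_S(t)=\prod_{i\in S}(t-i)$ can be computed in time polynomial in $k$ and $\log M$.*

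**Proof:** Call $S=\{i_1<\dots<i_h\}$ *alternating* if consecutive elements have opposite parity. The substitutions $i_l\mapsto(i_l+l)/2$ for odd $i_1$, and $i_l\mapsto(i_l+l-1)/2$ for even $i_1$, show that the number of alternating sets is

$$\binom{\lfloor(M+h)/2\rfloor}{h}+\binom{\lfloor(M+h-1)/2\rfloor}{h}=U(M-k,k)+1 .$$

For such a set put $w_i^S=\prod_{j\in S\setminus\{i\}}|i-j|^{-1}$, $i\in S$. The formula for divided differences of powers gives, for integers $l\ge0$,

$$\sum_{i\in S}(-1)^iw_i^S\,i^{\,l}=(-1)^{i_h}H_{l-h+1}(S). \tag{5.3}$$

Here $H_j$ is the complete homogeneous symmetric polynomial of degree $j$, with $H_0=1$ and $H_j=0$ for $j<0$. Thus $w^S$ annihilates the first $h-1$ coordinates of the $g_i$. By Vandermonde's determinant, every non-zero $w\ge0$ with this property and with at most $h$ positive components is a multiple of some $w^S$.

Put $\tau(S)=\sum w_i^S\tau_i$. Since $M^{1-h}\le w_i^S\le1$, this number is negative for $S_0=\{1,\dots,h\}$ and positive for every other alternating set. We have

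$$\sum w_i^Sg_i=\tau(S)(c_0+\theta_Sd_0),\qquad \theta_S=\sum_{l=0}^kR^{-l}\rho_l,\qquad \rho_l=\frac{\sum w_i^S\varphi_l(i)}{\tau(S)} . \tag{5.4}$$

As $\tau(S)\neq0$, the first $h$ coordinates of the $g_i$, $i\in S$, form a non-singular matrix. Hence all alternating sets other than $S_0$ are critical.

*Decoding.* Multiplication by $hM^h\prod_{i<j\in S}(j-i)$ clears the denominators in the quotient defining $\rho_l$. It shows that $\rho_l$ is a quotient of integers of absolute value at most $E$. In particular $|\theta_S|\le2E$.

Let $\tilde\theta$ be the given approximation, and suppose $\rho_0,\dots,\rho_{l-1}$ are known. Then

$$\Big|R^l\Big(\tilde\theta-\sum_{j<l}R^{-j}\rho_j\Big)-\rho_l\Big|\le\frac{3E}{R}<\frac1{2E^2}.$$

At most one fraction with denominator at most $E$ lies this close to a given rational number, and continued fractions find it in polynomial time [17, chapter 6]. So all $\rho_l$ can be recovered.

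By (5.3), $\rho_{l+1}/\rho_1=H_l(S)$ for $0\le l\le h$. The identity $\sum_lH_l(S)t^l=\prod_{i\in S}(1-it)^{-1}$ now gives the coefficients of $\pi_S$. In particular, the values $\theta_S$ are distinct.

*Condition (S1).* For the alternating sets $S_1=\{2,\dots,h+1\}$, $S_0$ and $S_2=\{1,\dots,h-1,h+2\}$ we have $\rho_0\le-1/E$, $\rho_0=0$ and $\rho_0\ge1/E$ respectively. Since $|\theta_S-\rho_0|\le1/(4E^2)$, it follows that $\theta_{S_1}<\theta_{S_0}<\theta_{S_2}$.

By (5.4), the cone of the $g_i$ contains

$$c_0+\theta_{S_1}d_0,\qquad c_0+\theta_{S_2}d_0,\qquad -(c_0+\theta_{S_0}d_0),$$

and hence the whole plane spanned by $c_0$ and $d_0$. Modulo this plane, the $g_i$ with $i\in S_0$ span the space and have a strictly positive dependence. The cone is therefore $\mathbb R^k$.

Finally write $d_0$ as a positive combination of independent $g_i$. If at most $h$ were used, the coefficients would be a multiple of some $w^S$ with $\tau(S)=0$, which is impossible. ∎

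### Theorem 1

*Let $m,k\ge1$. A PQP with $m$ constraints and $k$ linear variables has at most $U(m,k)$ jumps. For some such problem, with $n$ bounded by a polynomial in $k$ and $\log m$, the run is non-degenerate and makes exactly $U(m,k)$ searches. For an arbitrary matrix of nullity $k$,*

$$J(m,n,k)\le U(m+n-k,\,k). \tag{5.5}$$

**Proof:** Let $g_i,c_0,d_0$ be the projections of $a_i,c,d$ on $K$. By (2.2), $T$ is contained in the set $I$ of Lemma 2. At a jump, let $s$ be a difference of two optimal solutions with $d's\ne0$. Then $s\in K$, and every row with a positive multiplier is orthogonal to $s$.

Lemma 2, applied to all $m+n$ rows, gives (5.5). If there are $k$ linear variables, $n-k$ of the non-negativity restrictions project to zero and may be omitted. This gives the bound $U(m,k)$.

For $k=1$ the bound is $1$. It is attained by applying Lemma 3 to $\max\{\theta y:0\le y\le1\}$, padded with $m-1$ inequalities.

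For $k\ge2$ take the vectors (3.3) with $M=m+k$. The vector $\beta_i=\pi_S(i)^2$ exposes $S$, with $y=0$. By Lemmas 3–5, it suffices to compute it from $\theta_S$ by a scheme of excess zero with polynomially many steps.

On any finite set of real numbers $\xi$, the indicator of $\xi\ge0$ equals

$$\max\{0,\Lambda\xi+1\}-\max\{0,\Lambda\xi\}$$

for large $\Lambda$. Only finitely many inputs $\theta_S$ matter. Repeated comparison and subtraction therefore extract the leading $O(k^3\log M)$ binary digits of $\theta_S+2E$, at two steps per digit. This is the precision required in Lemma 5.

A polynomial time computation on inputs of a given length can be performed by a Boolean circuit of polynomial size [16]. Negation is affine, and the conjunction of two digits $a,b$ is $\max\{0,a+b-1\}$. Thus a scheme of polynomial length computes the binary digits of the coefficients of $\pi_S^2$, whose signs are known in advance. Each $\beta_i$ is linear in these digits. Every maximum has two terms, so the excess is zero. ∎

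### Lemma 6

*Start from (3.4) and make $\alpha-1$ extensions, of which only the last may be of Case III. If each $\Lambda$ is large enough, the resulting problem is admissible and has at least $(p-1)^\alpha$ regular values.*

**Proof:** At every stage, $d$ involves only variables of type $z$, and these range over a box. Each variable of type $y$ has objective coefficient $1$ and is restricted only from above, by affine functions of $\theta$ and the variables of type $z$. This gives (A1) and (R3).

In (3.4), each $\theta=t_j$ is regular, with $z=t_j$ and only the $j$th inequality active. The $p$th inequality and $z\le t_p+4$ form an anchor.

Consider an extension. Let $\zeta$ denote $z$ in Cases I and II, and $\theta$ in Case III. When the $j$th new inequality is active, the slack of the $i$th is

$$\Lambda(t_i-t_j)\Big(\frac{t_i+t_j}{2}-\zeta\Big)+O(1). \tag{5.6}$$

The last term is bounded independently of $\Lambda$, since only finitely many points $x$ will be used. Let $\phi\in(-1,1)$ be an old regular value, and keep its optimal pair $(x,w)$.

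*Cases I and III.* For any $j$ put $\theta=t_j+\phi$, and in Case I put $z=t_j+2\phi$. Choose $y$ to make the $j$th inequality active, and give it multiplier $1$. Then (2.2) holds. Since $|\zeta-t_j|<2$, (5.6) shows that the other new inequalities are strict. This gives (R1).

The new null space is $K$ times the $y$-axis. A vector in it which is orthogonal to the new $d$ and to the old active rows has zero $x$-part. Orthogonality to the $j$th row then makes its $y$-part zero. This gives (R2).

*Case II.* For $j<p$ choose $\lambda\in(0,1)$ with $(-1)^j(2\lambda-1)=\phi$, and put $\theta=\lambda t_j+(1-\lambda)t_{j+1}$. Make inequalities $j$ and $j+1$ active, with multipliers $\lambda$ and $1-\lambda$. Then (2.2) holds, and $z=(t_j+t_{j+1})/2+O(1/\Lambda)$. By (5.6) the other new inequalities are strict.

For (R2), orthogonality to the new $d$ forces $z=0$. The two new rows then force $y=d'x=0$, and the old condition (R2) forces $x=0$.

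Thus each old value yields at least $p-1$ new ones, and all of these are distinct.

For the new anchor take the old one, the $p$th new inequality and, in Cases I and II, the bound $z\le t_p+4$. The $p$th inequality has multiplier $1$, and the multiplier of the bound increases with $\theta$. The old multipliers are those for the parameter $\theta-t_p$ in Cases I and III, and for the parameter $1$ in Case II. By (5.6) the remaining slacks are positive for large $\theta$. This proves (A2). ∎

### Theorem 2

*For fixed $1\le k\le n$ and $m\to\infty$,*

$$J(m,n,k)=\Theta(m^\alpha),\qquad\alpha=\min\{k-1,\lceil n/2\rceil\}.$$

*This order is attained by the number of searches in non-degenerate runs.*

**Proof:** By (5.5), $J=O(m^{k-1})$.

For each jump $\theta$ choose optimal solutions $x\pm s$ with $d's\ne0$. Assign to $\theta$ the set of rows active at $x$. The vector $s$ lies in $K$ and is orthogonal to these rows. If the same set is assigned to $\theta^*$, then (2.2) gives

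$$(c+\theta d)'s=0=(c+\theta^*d)'s,$$

so $\theta=\theta^*$. Distinct jumps thus belong to distinct faces of the polyhedron of feasible pairs $(x,\theta)$ in $\mathbb R^{n+1}$. After intersection with a large box, the Upper Bound Theorem gives $J=O(m^{\lceil n/2\rceil})$.

For the lower bound with $\alpha=0$, use $\max\{\theta y:0\le y\le1\}$. With $\alpha=1$, use (3.4). With $\alpha\ge2$, put $r=\min\{\alpha-2,\,n-k\}$. Extend (3.4) $r$ times by Case I, $\alpha-2-r$ times by Case II, and once by Case III.

The matrix of the result has rank $r\le n-k$ and nullity $2\alpha-1-r$. If $r=\alpha-2$, this nullity is $\alpha+1\le k$. If $r=n-k$, it is at most $k$ because $2\alpha-1\le n$. Padding therefore reaches the required $n$ and $k$.

For $\alpha\ge1$ there are at most $\alpha(p+2)$ inequalities before padding, so $p$ can be taken to be $m/\alpha-O(1)$. Lemmas 6 and 3 complete the proof. ∎

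### Theorem 3

*There is an absolute constant $\kappa$ such that, for fixed $k\ge2$, fixed $n\ge\kappa k^2$ and $m\to\infty$,*

$$J(m,n,k)=\big(1+O(m^{-1/k})\big)\,\frac{2^{2-k}\,m^{k-1}}{(k-1)!}.$$

*The same formula holds for the largest number of searches in a non-degenerate run.*

**Proof:** The upper bound is (5.5).

For the lower bound let $h=k-1$ and $L=\lfloor m^{1/k}\rfloor$. Take the vectors $g_1,\dots,g_L$ of (3.3) with $M=L$, and split each into $p$ vectors

$$g_{aj}=g_a+\gamma^aj\,d_0,\qquad j=1,\dots,p .$$

For small $\gamma>0$, condition (S1) persists.

Let $G=\{a_1<\dots<a_h\}$ be one of the critical sets of Lemma 5, with coefficients $w_1,\dots,w_h$ in (3.1). For any $j_1,\dots,j_h$, the set $S=\{(a_l,j_l)\}$ is critical for the split vectors. Its value is

$$\theta_S=\theta_G+\sum_l\omega_lj_l,\qquad\omega_l=w_l\gamma^{a_l}.$$

Choose $\gamma$ so small that two conditions hold:

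- the intervals $I_G=[\theta_G,\ \theta_G+p\sum_l\omega_l]$ are disjoint and have length at most $1$;
- $p\sum_{i>l}\omega_i\le\omega_l/2$ for all $G$ and $l$.

We then have $U(L-k,k)\,p^h$ critical sets with distinct values.

A continuous piecewise linear function of one variable with $P\ge1$ breakpoints is a difference of two convex ones with at most $P$ breakpoints each. It is therefore computed by two steps of total excess $O(P)$. Consequently each of the following operations costs two steps and excess $O(L^h+p)$.

a) Evaluate a function of $\theta$ which is affine on each $I_G$. This supplies an integer serial number $\iota$ of $G$, the number $\xi_1=\theta-\theta_G$, and each coefficient of $\pi_G^2$.

b) Multiply a known $\xi\in[0,p]$ by a prescribed constant depending on $G$. The product is a piecewise linear function of $2p\iota+\xi$.

c) Find the integer part of a number in $\bigcup_{j=1}^p[j,j+\frac12]$.

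With these operations compute successively

$$j_l=\lfloor\xi_l/\omega_l\rfloor,\qquad\xi_{l+1}=\xi_l-\omega_lj_l .$$

Let $F$ be the polynomial of degree less than $h$ with $F(a_l)=j_l$. By Lagrange's formula, its coefficients need $h^2$ further operations of type b). As output take

$$\beta_{aj}=\Lambda\,\pi_G(a)^2+j^2-2jF(a),$$

which is affine in the computed quantities.

Define $y$ by $d_0'y=0$ and $g_{a_l}'y=-j_l^2$. The slack $\beta_{aj}-g_{aj}'y$ equals $(j-j_l)^2$ when $a=a_l$. For $a\notin G$ it is positive once $\Lambda$ is large, since only finitely many cases occur. Thus $\beta$ exposes $S$.

The scheme has $O(k^2)$ steps and excess $O(k^2(L^h+p))$, with absolute constants. Lemma 4 gives a problem with at most $\kappa k^2$ variables and

$$N-n\le Lp+O(k^2(L^h+p)).$$

Both $L^h$ and $m/L$ are $O(m^{1-1/k})$. We may therefore choose $p$ so that $N-n\le m$ and $Lp=m-O(m^{1-1/k})$. After padding, Lemma 3 gives a run with at least

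$$U(L-k,k)\,p^h=\big(1-O(1/L)\big)\,\frac{2^{1-h}(Lp)^h}{h!}$$

searches, as required. ∎

### Theorem 4

*Let $m,\nu\ge1$. A PQP with $m$ constraints and at most $\nu$ non-zero columns in $A$ has at most $U(\nu,m)$ dual jumps. Hence a non-degenerate run makes at most this many constraint replacements. For suitable $n$ and suitable data, including $d$ and $f$, there are exactly $U(\nu,m)$ dual jumps.*

**Proof:** Apply Lemma 2 in $\mathbb R^m$ to the non-zero columns of $A$ and the $m$ unit vectors, with $(b,f)$ in place of $(c_0,d_0)$. An optimal $x$ and its slacks represent $b+\theta f$ as a non-negative combination of these vectors.

At a dual jump, the multipliers of (1.1.2) can be chosen in two ways whose difference $s$ has $f's\ne0$. By (2.2) and complementarity, $(A's)_j=0$ whenever $x_j>0$, and $s_i=0$ whenever the $i$th slack is positive. Lemma 2 gives the bound, since $U$ is non-decreasing in its first argument. The statement on runs follows from Lemma 1.

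For equality, take the extremal problem of Theorem 1 with $\nu$ constraints and $m$ linear variables $y$. Write its remaining variables as $z$. Partition $A=(A_0,A_1)$, $c=(c_0,c_1)$ and $d=(d_0,d_1)$ accordingly, and let $C_1$ be the definite block of $C$. With $\zeta=c_1+\theta d_1-A_1'u+v$, consider

$$\max\{-(b+\theta f)'u-\tfrac12\zeta'C_1^{-1}\zeta\ :\ -A_0'u\le-c_0-\theta d_0,\ \ u\ge0,\ v\ge0\}.$$

Up to a term depending only on $\theta$, this is a PQP in $(u,v)$ with $m$ constraints and at most $\nu$ non-zero columns. Its optimality conditions are those of the original problem, with $z=C_1^{-1}\zeta$ and with $y$ as the multiplier vector of the $m$ constraints.

In the original problem the optimal $z$ is unique. Its jumps are therefore the values at which $d_0'y$ is not constant on the optimal set. These are exactly the dual jumps of the new problem, and there are $U(\nu,m)$ of them. ∎
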